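\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsfonts,amsmath,amsthm,amssymb,mathrsfs}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\DeclareMathOperator*{\argmax}{argmax}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pbb}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\bo}{\mathscr{B}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\lab}{\hat{k}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\br}{\boldsymbol{r}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bn}{\boldsymbol{n}}
\newcommand{\bp}{\boldsymbol{p}}
\newcommand{\bg}{\boldsymbol{g}}

\title{Robustness of classifiers to semi-random noise: a short proof}
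\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
An adversary confined to a random $m$-dimensional subspace of $\R^d$ needs a perturbation about $\sqrt{d/m}$ times larger than an unconstrained one, as long as the decision boundary is not too curved. This is the main theorem of Fawzi, Moosavi-Dezfooli and Frossard (2016). Their proof compares the boundary with two spheres and estimates where the subspace meets them. In this paper, we show that these intersection points are not needed. It is enough to test whether a perturbation lies in a ball, and each of the two bounds then reduces to a one-line inequality. The resulting proof is self-contained and gives the full theorem, with a weaker curvature assumption, better constants and a smaller failure probability. The multi-class and affine versions follow from a single union bound.
\end{abstract}

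\section{Introduction}

A carefully chosen perturbation of very small norm can change the label that a deep network assigns to an image \cite{szegedy}, whereas random noise typically has to be much larger to do so. Fawzi, Moosavi-Dezfooli and Frossard \cite{fmf} explained this gap through the \textit{semi-random} noise regime, in which the adversary picks the best perturbation inside a random $m$-dimensional subspace of the input space $\R^d$. Random noise is the case $m=1$, and adversarial noise is the case $m=d$. Their main result \cite[Theorem 2]{fmf} states that the restriction costs the adversary a factor of about $\sqrt{d/m}$, with explicit error terms governed by the \textit{curvature} of the decision boundary.

Most of the original proof is geometric. The boundary is replaced by an inscribed sphere on either side, and each sphere is cut by a suitable plane. The distance to the resulting circle along a ray is computed as the root of a quadratic equation, and is then estimated by trigonometric manipulations and two expansions of the square root. The lower bound also requires a Lagrange multiplier argument, which shows that the optimal perturbations for a sphere and for its tangent plane are collinear. These are Lemmas 4, 6, 7 and 8 in the arXiv version of \cite{fmf}.

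In this paper, we keep the two inscribed balls and remove all the geometric steps that follow them. Our contributions are these:
\begin{itemize}
\item We prove both bounds by substitution into the inequality that defines a ball. For the upper bound, we check that \textit{one} explicit vector of the subspace lies in the ball beyond the boundary. For the lower bound, we check that \textit{every} short vector of the subspace lies in the other ball. No equation is solved, and the optimal perturbation in the subspace is never identified.
\item The shorter argument gives a stronger statement. It allows twice the curvature, lowers the error constants from $0.625$ and $2.25$ to $1/2$ and $1$, and halves the failure probability.
\item We deduce the other two results of \cite{fmf}, on multi-class and affine classifiers, from one union bound. The whole paper uses a single lemma, a classical tail bound for random projections, which we prove in full.
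\end{itemize}

The relation between random and adversarial noise has been studied in several settings. Linear classifiers under random noise were treated in \cite{fff}. In \cite{franceschi}, bounds for $\ell_p$ and Gaussian noise are extended to nonlinear classifiers by \textit{assuming} that the boundary lies locally between two parallel hyperplanes; the error term is then a parameter of the model, and is not derived from the curvature. The authors of \cite{dohmatob} bound the fooling rate of a subspace by following the gradient within it, under regularity assumptions on the gradient. Our test vector for the upper bound is of the same kind. In \cite{cure}, the adversarial robustness of a quadratic model is bounded by solving quadratic inequalities, and in \cite{godfrey} the dependence on $m/d$ is examined for other norms, through experiments and a linear model. These works have different hypotheses and conclusions from the two-sided curvature bound of \cite{fmf}, for which we know of no earlier proof other than the original one. Finally, our ingredients are not new. The comparison with inscribed balls is taken from \cite{fmf}, and expressing such a ball condition as a quadratic inequality is standard for sets of positive reach \cite{federer}. The tail bound is that of Dasgupta and Gupta \cite{dasgupta}, which we derive by a well-known comparison with the Gaussian distribution. What we add is the direct passage from the two balls to the two bounds.

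\section{Definitions and notations}

We use the setting of \cite{fmf}. A classifier with $L$ classes is a continuous map $f:\R^d\to\R^L$.\footnote{Continuity serves only to ensure that minimal perturbations exist and end on the decision boundary, two facts that are part of the setting of \cite{fmf}. The smoothness assumed there is not used here.} We fix a datapoint $\bx_0$, whose label is $\lab=\argmax_k f_k(\bx_0)$. For a class $k\neq\lab$ and a subspace $\cS\subseteq\R^d$, let
\begin{equation}
\br^k_\cS=\argmin_{\br\in\cS}\|\br\|_2 \quad\text{s.t.}\quad f_k(\bx_0+\br)\geq f_{\lab}(\bx_0+\br),
\end{equation}
with $\|\br^k_\cS\|_2=\infty$ if the constraint cannot be met. The robustness along $\cS$ is
\[
\|\br^*_\cS\|_2=\min_{k\neq\lab}\|\br^k_\cS\|_2 .
\]
For $\cS=\R^d$ we drop the subscript, so that $\br^k$ and $\br^*$ are \textit{adversarial} perturbations. If $\|\br^*\|_2$ is $0$ or $\infty$, then so is $\|\br^*_\cS\|_2$, and we exclude these trivial cases.

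From now on, $\cS$ is the span of $m\leq d$ independent uniform unit vectors, and $\bP_\cS$ is the orthogonal projection onto it. We fix $\delta\in(0,1)$, and recall from \cite{fmf} the constants
\begin{align}
\zeta_1(m,\delta)&=\left(1+2\sqrt{\frac{\ln(1/\delta)}{m}}+\frac{2\ln(1/\delta)}{m}\right)^{-1},\\
\zeta_2(m,\delta)&=\left(\max\left(\delta^{2/m}/e,\ 1-\sqrt{2(1-\delta^{2/m})}\right)\right)^{-1}.
\end{align}
All bounds are expressed through the lower and upper factors
\begin{equation}
\ell=\sqrt{\zeta_1(m,\delta)}\sqrt{\frac dm},\qquad u=\sqrt{\zeta_2(m,\delta)}\sqrt{\frac dm}.
\end{equation}
Since $0<\zeta_1<1<\zeta_2$, we have $0<\ell<u$ and $u>1$.

\section{Robustness of affine classifiers}

The affine case shows where these factors come from. If $f_k-f_{\lab}$ is affine and vanishes on a hyperplane with unit normal $\bn$, the fastest way to reach this hyperplane within $\cS$ is to move along $\bP_\cS\bn$. Hence $\|\br^k_\cS\|_2/\|\br^k\|_2=1/\|\bP_\cS\bn\|_2$, and this quantity lies between $\ell$ and $u$ with high probability (Lemma~\ref{lem:projection} in the appendix). With several classes, the statement is the following.

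\begin{theorem}
\label{thm:affine}
If $f$ is affine, then
\begin{equation}
\ell\,\|\br^*\|_2\leq\|\br^*_\cS\|_2\leq u\,\|\br^*\|_2
\end{equation}
with probability at least $1-L\delta$.
\end{theorem}

This is \cite[Theorem 1]{fmf}, where the probability is $1-2(L+1)\delta$. We obtain it as the zero-curvature case of Corollary~\ref{cor:multiclass} below.

\section{Robustness of general classifiers}

\subsection{Decision boundary curvature}

For a class $k\neq\lab$, the pairwise boundary and the two regions that it separates are
\[
\bo_k=\{f_k=f_{\lab}\},\qquad \cR_k=\{f_k>f_{\lab}\},\qquad \cR_{\lab}=\{f_k<f_{\lab}\}.
\]
Curvature is measured in \cite{fmf} by the size of the balls that fit on both sides of $\bo_k$. For $\bp\in\bo_k$ and $i\in\{k,\lab\}$, let $q_i(\bp)$ be the supremum of the radii of the open balls that are contained in $\cR_i$ and have $\bp$ on their boundary. The curvature $\kappa(\bo_k)$ is given by
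\begin{equation}
\label{eq:curvature}
\frac{1}{\kappa(\bo_k)}=\inf_{\bp\in\bo_k}\min\left(q_k(\bp),q_{\lab}(\bp)\right).
\end{equation}
In particular, it vanishes when the two regions are half-spaces.

\subsection{Robustness to random and semi-random noise}

We begin with two classes, $\lab$ and $k$, where $0<\|\br^k\|_2<\infty$. The curvature enters the bounds only through the scale-invariant quantity
\begin{equation}
\eps_k=\kappa(\bo_k)\,\|\br^k\|_2\,u^2=\kappa(\bo_k)\,\|\br^k\|_2\,\zeta_2(m,\delta)\frac dm .
\end{equation}

\begin{theorem}
\label{thm:main}
Assume that $\eps_k\leq 0.4$. Then each of the two inequalities
\begin{equation}
\label{eq:main}
\left(1-\frac{\eps_k}{2}\right)\ell\ \leq\ \frac{\|\br^k_\cS\|_2}{\|\br^k\|_2}\ \leq\ (1+\eps_k)\,u
\end{equation}
fails with probability at most $\delta$. In particular, both hold with probability at least $1-2\delta$.
\end{theorem}

We prove this in Appendix~\ref{app:main}. In our notation, \cite[Theorem 2]{fmf} assumes $\eps_k\leq0.2$, and places the same ratio between $(1-0.625\,\eps_k)\ell$ and $(1+2.25\,\eps_k)u$ with probability larger than $1-4\delta$. It is therefore contained in Theorem~\ref{thm:main}.

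When there are more classes, those that are far from $\bx_0$ need no curvature assumption, because restricting to a subspace cannot bring them closer. We only constrain the set of \textit{nearby} classes
\begin{equation}
N=\left\{k\neq\lab:\ \|\br^k\|_2\leq u\,\|\br^*\|_2\right\}.
\end{equation}

\begin{corollary}
\label{cor:multiclass}
Let $0\leq\eps\leq0.4$, and assume that $\eps_k\leq\eps$ for all $k\in N$. Then
\begin{equation}
\label{eq:multiclass}
\left(1-\frac{\eps}{2}\right)\ell\,\|\br^*\|_2\leq\|\br^*_\cS\|_2\leq(1+\eps)\,u\,\|\br^*\|_2
\end{equation}
with probability at least $1-L\delta$.
\end{corollary}

For $\eps=0.2$, the two factors are $0.9\,\ell$ and $1.2\,u$. This implies \cite[Corollary 1]{fmf}, which assumes $\eps_k\leq0.2$ whenever $\|\br^k\|_2<1.45\,u\|\br^*\|_2$, and gives the factors $0.875\,\ell$ and $1.45\,u$ with probability larger than $1-4(L+2)\delta$.

\section{Conclusion}

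We gave a short proof of the semi-random robustness bounds of \cite{fmf}, with improved constants. The proof also shows how little these bounds depend on. For each class, the random subspace matters only through the length of the projection of the adversarial direction. The classifier matters only through two balls that touch the boundary at the point nearest to $\bx_0$. The results therefore remain true if the infimum in Eq.~(\ref{eq:curvature}) is replaced by the value at that one point.

\section*{Appendix}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{A.\arabic{subsection}}
\renewcommand{\theHsubsection}{A.\arabic{subsection}}

\subsection{Projection onto a random subspace}

The following lemma is the tail bound of \cite{dasgupta}, evaluated at the thresholds chosen in \cite{fmf}. We include a proof so that the paper is self-contained. The three scalar estimates at its end are those of \cite{fmf}.

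\begin{lemma}
\label{lem:projection}
For a fixed unit vector $\bn$, each of the inequalities $\|\bP_\cS\bn\|_2\geq1/u$ and $\|\bP_\cS\bn\|_2\leq1/\ell$ fails with probability at most $\delta$.
\end{lemma}

\begin{proof}
Let $\bg$ be a standard Gaussian vector in $\R^d$, and let $\by=\bg/\|\bg\|_2$. By rotation invariance, $d\,\|\bP_\cS\bn\|_2^2$ has the same law as $X=d\,(y_1^2+\dots+y_m^2)$. Since $\|\bg\|_2^2$ has mean $d$ and is independent of $\by$, we have $X=\E[g_1^2+\dots+g_m^2\mid\by]$. Jensen's inequality then gives
\[
\E\,e^{\lambda X}\leq\E\,e^{\lambda(g_1^2+\dots+g_m^2)}=(1-2\lambda)^{-m/2}\qquad\text{for all }\lambda<1/2 .
\]
For $\beta>0$, take $\lambda=(1-1/\beta)/2$. By Markov's inequality, $(\beta e^{1-\beta})^{m/2}$ bounds $\Pbb(X\geq\beta m)$ if $\beta>1$, and bounds $\Pbb(X\leq\beta m)$ if $\beta<1$. It remains to check that $\beta e^{1-\beta}\leq\delta^{2/m}$ for $\beta=1/\zeta_1$ and for the two possible values of $\beta=1/\zeta_2$.
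\begin{itemize}
\item If $\beta=1+2z+2z^2$ with $z=\sqrt{\ln(1/\delta)/m}$, then $\beta\leq e^{2z}$, so $\beta e^{1-\beta}\leq e^{-2z^2}=\delta^{2/m}$.
\item If $\beta=\delta^{2/m}/e$, then $\beta e^{1-\beta}\leq e\beta=\delta^{2/m}$.
\item If $\beta=1-s$ with $s=\sqrt{2(1-\delta^{2/m})}$, then $\beta e^{1-\beta}=1-\int_0^s te^t\,dt\leq1-s^2/2=\delta^{2/m}$. \qedhere
\end{itemize}
\end{proof}

\subsection{Proof of Theorem \ref{thm:main} (binary classifiers)}
\label{app:main}

Translate and rescale so that $\bx_0=0$ and $\bn:=\br^k$ is a unit vector. This changes neither $\eps_k$ nor the ratio in Eq.~(\ref{eq:main}). By the minimality of $\br^k$, the open unit ball lies in $\cR_{\lab}$, and $\bn\in\bo_k$. Fix any $\eta$ with $\eps_k<\eta\leq0.41$, and put $c=\eta/u^2$. Then
\[
\kappa(\bo_k)<c<1\qquad\text{and}\qquad(1+\eta)^2<2 .
\]

By Eq.~(\ref{eq:curvature}), there are open balls $\cB_+\subseteq\cR_k$ and $\cB_-\subseteq\cR_{\lab}$ of radius at least $1/c$ that have $\bn$ on their boundary. We shrink them towards $\bn$ to radius exactly $1/c$. When two disjoint open balls share a boundary point, this point lies on the segment between their centers, by the equality case of the triangle inequality. Applying this to the unit ball and $\cB_+$, and then to $\cB_+$ and $\cB_-$, shows that $\cB_\pm$ has center $(1\pm1/c)\bn$. Expanding $\|\bv-(1\pm1/c)\bn\|_2^2<1/c^2$, we obtain the test
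\begin{equation}
\label{eq:test}
\bv\in\cB_\pm\quad\Longleftrightarrow\quad c\|\bv\|_2^2-c<2(c\pm1)(\bn^\top\bv-1).
\end{equation}

\noindent\textit{Upper bound.} Suppose that $\|\bP_\cS\bn\|_2\geq1/u$. The vector $\bv=(1+\eta)\bP_\cS\bn/\|\bP_\cS\bn\|_2^2$ belongs to $\cS$, and satisfies $\bn^\top\bv=1+\eta$ and $\|\bv\|_2\leq(1+\eta)u$. Therefore
\[
c\|\bv\|_2^2-c<(1+\eta)^2\eta<2\eta<2(c+1)(\bn^\top\bv-1).
\]
By Eq.~(\ref{eq:test}), $\bv\in\cB_+\subseteq\cR_k$. Hence $\|\br^k_\cS\|_2\leq(1+\eta)u$.

\medskip
\noindent\textit{Lower bound.} Suppose that $\|\bP_\cS\bn\|_2\leq1/\ell$. Every $\bv\in\cS$ with $\|\bv\|_2\leq(1-\eta/2)\ell$ satisfies $\bn^\top\bv=(\bP_\cS\bn)^\top\bv\leq1-\eta/2$ and $\|\bv\|_2\leq u$. Therefore
\[
c\|\bv\|_2^2-c\leq\eta-c<(1-c)\eta\leq2(c-1)(\bn^\top\bv-1).
\]
By Eq.~(\ref{eq:test}), all such $\bv$ lie in $\cB_-\subseteq\cR_{\lab}$. Hence $\|\br^k_\cS\|_2\geq(1-\eta/2)\ell$.

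\medskip
The two conditions on $\|\bP_\cS\bn\|_2$ do not involve $\eta$, so we may let $\eta$ decrease to $\eps_k$ in both bounds. By Lemma~\ref{lem:projection}, each condition fails with probability at most $\delta$. \qed

\subsection{Proof of Corollary \ref{cor:multiclass} and Theorem \ref{thm:affine} (multi-class classifiers)}

\begin{proof}[Proof of Corollary \ref{cor:multiclass}]
Choose a class $j$ with $\|\br^j\|_2=\|\br^*\|_2$. It belongs to $N$, since $u>1$. As $|N|+1\leq L$, with probability at least $1-L\delta$ the upper bound of Theorem~\ref{thm:main} holds for $j$ and the lower bound holds for all $k\in N$. On this event,
\[
\|\br^*_\cS\|_2\leq\|\br^j_\cS\|_2\leq(1+\eps)\,u\,\|\br^*\|_2,
\qquad
\|\br^k_\cS\|_2\geq(1-\eps/2)\,\ell\,\|\br^*\|_2\quad\text{for }k\in N.
\]
Every other class $k\neq\lab$ satisfies $\|\br^k_\cS\|_2\geq\|\br^k\|_2>u\|\br^*\|_2>\ell\|\br^*\|_2$. Taking the minimum over $k$ gives Eq.~(\ref{eq:multiclass}).
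\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:affine}]
For $k\in N$ we have $0<\|\br^k\|_2<\infty$, so the affine function $f_k-f_{\lab}$ is not constant. Its two regions are half-spaces, whence $\eps_k=0$. Corollary~\ref{cor:multiclass} applies with $\eps=0$.
\end{proof}

\end{document}
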